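# ON THE NUMBERS OF INNER ITERATIONS REQUIRED FOR THE CONVERGENCE OF TWO-STAGE ITERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Af=b$ be solved by a convergent splitting with iteration matrix $C$, the $k$th step being approximated by $p_k$ inner iterations. The numbers $p_k$ are prescribed in advance. Nichols proved convergence when all but finitely many of them are large enough. Here it is shown, for each $C$ which is neither scalar nor nilpotent, that the process converges for every convergent inner iteration if and only if each integer occurs among the $p_k$ with density zero. A second necessary and sufficient condition covers nonzero nilpotent $C$ and stationary inner iterations. For the class of all complex inner processes with error operators bounded by $a\mu^p$ in an inner product norm, the worst convergence factor of any sequence $p_k$ is bounded below in terms of its mean, with equality for constant sequences. This determines to within one iteration the least mean which can guarantee convergence over the class.

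**1. Introduction.** A two-stage process for the nonsingular system

$$Af=b \tag{1}$$

consists of an outer splitting iteration whose $k$th step is carried out approximately by $p_k$ steps of an inner iteration. Nichols [13, Theorem 1] showed that if both iterations are convergent, then there is a number $P$, depending on both, such that the process converges whenever $p_k\ge P$ for all large $k$. Frommer and Szyld [3] showed, for inner splittings, that if $p_k\to\infty$ then the convergence factor is at most that of the outer iteration. Convergence for arbitrary $p_k$ is known under sign or definiteness conditions on the splittings (Lanzkron, Rose and Szyld [12], Frommer and Szyld [3], Castel, Migallón and Penadés [2]). Singular systems are treated by Bru, Elsner and Neumann [1], and inexact Chebyshev methods by Golub and Overton [5].

For general splittings the conditions on $p_k$ in this literature are sufficient ones. We give a condition which is necessary and sufficient. For each convergent outer matrix which is neither scalar nor nilpotent, a sequence $p_k$ succeeds with every convergent inner process exactly when it tends to infinity in density (Theorem 1). The bound of Frommer and Szyld then still holds. Sufficiency is an easy estimate. The main point is that necessity holds for each such outer splitting separately, even if only stationary inner iterations of arbitrarily small spectral radius are admitted. Theorem 2 gives the corresponding condition for nonzero nilpotent outer matrices and stationary inner iterations.

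We then ask how small the $p_k$ may be when a bound for the inner error is known in an inner product norm. For constant $p_k$ the answer follows from the classical theory of the complex stability radius [7], [8]. Theorems 3 and 4 show that, in the worst case over complex inner processes, the same threshold restricts the *mean* of any sequence, whatever the convergent outer matrix. This yields a worst-case answer, up to rounding, to the question of optimal $p_k$ raised at the end of [13]. The closest earlier result we know is that of Giladi, Golub and Keller [4]. They found by asymptotic methods that a constant tolerance is best among slowly varying ones for the Chebyshev iteration.

**2. Definitions.** Let $A=M-N$ with $M$ nonsingular, and put

$$C=M^{-1}N,\qquad B=I-C.$$

We assume throughout that $\rho(C)<1$. A matrix is called *scalar* if it is a multiple of $I$.

As in [13], an *inner process* for $Mv=Ng^k+b$ is described by matrices $T_p$, $p\ge1$, such that $p$ steps multiply the inner error by $T_p$. It is *convergent* if $T_p\to0$, and *stationary* if $T_p=H^p$. Every $H$ with $\rho(H)<1$ comes from a splitting of $M$, namely $M=F-FH$ with $F=M(I-H)^{-1}$.

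A *schedule* is a sequence of positive integers $p_0,p_1,\dots$. The iterate $g^{k+1}$ results from $p_k$ inner steps started at $g^k$. The errors $e^k=g^k-f$ then satisfy

$$e^{k+1}=C_{p_k}e^k,\qquad C_p=C+T_pB. \tag{2}$$

We write

$$\Phi_n=C_{p_{n-1}}\cdots C_{p_0},\qquad \kappa=\limsup_{n\to\infty}\|\Phi_n\|^{1/n}.$$

Process (2) *converges* if $\Phi_n\to0$. This is so when $\kappa<1$. When $\kappa>1$, the errors are unbounded for some starting vector.

The upper density of a set $S$ of indices is $\limsup n^{-1}\#\{k\in S:k<n\}$. Let $\delta(P)$ be the upper density of $\{k:p_k<P\}$. We say that $p_k\to\infty$ *in density* if $\delta(P)=0$ for every $P$. Equivalently, each integer occurs in the schedule with density zero.

From now on $\|\cdot\|$ denotes a norm given by a complex inner product, or the induced matrix norm. For $r>\rho(C)$ let

$$G(z)=B(zI-C)^{-1},\qquad \Gamma(r)=\max_{|z|=r}\|G(z)\|. \tag{3}$$

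Since $zG(z)$ is analytic for $|z|>\rho(C)$ and at infinity, $r\Gamma(r)$ is nonincreasing. If $\lambda$ is an eigenvalue of $C$ of largest modulus, then $\Gamma(r)\ge|1-\lambda|/(r-\rho(C))$. Thus $\Gamma$ decreases continuously and strictly from $\infty$ to $0$. The equation

$$t\,\Gamma(R(t))=1,\qquad t>0, \tag{4}$$

therefore defines a continuous, strictly increasing function $R$, which we extend by $R(0)=\rho(C)$.

**3. Convergence.** We begin with a lemma which is a form of the small gain theorem and of the stability radius formula [7, Chap. 5], [8]. We include the proof because we need unequal bounds at different steps.

LEMMA. (a) *For any $r>\rho(C)$ and any matrices $S_0,\dots,S_{n-1}$,*

$$\|(C+S_{n-1}B)\cdots(C+S_0B)\|\le\|B^{-1}\|\,\Gamma(r)\,r^{n+1}\prod_{k<n}\max\{1,\Gamma(r)\|S_k\|\}. \tag{5}$$

(b) *For each $t>0$ there is a unitary $U$ such that $C+tUB$ has an eigenvalue of modulus $R(t)$.*

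*Proof.* (a) Let $x_{k+1}=(C+S_kB)x_k$, and put $u_0=x_0$, $u_{k+1}=S_kBx_k$. Then $x_k=\sum_{j\le k}C^{k-j}u_j$. For $k\le l\le n$, the vector $Bx_k$ is therefore the coefficient of $z^{-k-1}$ in $G(z)\sum_{j\le l}u_jz^{-j}$. Set

$$d_k=r^{-2k-2}\|Bx_k\|^2,\qquad \theta_k=\max\{1,\Gamma(r)\|S_k\|\},\qquad \beta=\Gamma(r)^2\|x_0\|^2.$$

Parseval's identity on $|z|=r$ gives

$$\sum_{k\le l}d_k\le\Gamma(r)^2\sum_{j\le l}r^{-2j}\|u_j\|^2\le\beta+\sum_{k<l}\theta_k^2d_k .$$

Hence $d_l\le\beta+\sum_{k<l}(\theta_k^2-1)d_k$. By induction $d_l\le\beta\prod_{k<l}\theta_k^2$, and (5) follows.

(b) Choose $z$ with $|z|=R(t)$ and a unit vector $x$ with $t\|G(z)x\|=1$. Take a unitary $U$ with $tUG(z)x=x$. Then $y=(zI-C)^{-1}x$ satisfies $(C+tUB)y=Cy+x=zy$. ∎

THEOREM 1. *Suppose that $0<\rho(C)<1$ and that $C$ is not scalar. Let $0<\mu_0\le1$. For any schedule the following are equivalent:*

(i) *$p_k\to\infty$ in density;*

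(ii) *$\kappa\le\rho(C)$ for every convergent inner process;*

(iii) *process (2) converges for every convergent inner process;*

(iv) *process (2) converges whenever $T_p=H^p$, where $H$ has rank one and $\rho(H)<\mu_0$.*

*If* (i) *fails, there is an $H$ as in* (iv) *for which $\kappa>1$. It may be taken real when $C$ is real.*

*Proof.* Let $T_p\to0$ and $r>\rho(C)$. Choose $P$ so that $\Gamma(r)\|T_p\|\le1$ for $p\ge P$, and let $\Theta=\max\{1,\sup_p\Gamma(r)\|T_p\|\}$. By (5),

$$\kappa\le r\,\Theta^{\delta(P)}. \tag{6}$$

Under (i) this gives $\kappa\le r$ for every $r>\rho(C)$, which is (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

Suppose now that (i) fails, so that some integer $q$ occurs with upper density $\delta>0$. We work over the real field if $C$ is real, and over the complex field otherwise.

There is a two-dimensional invariant subspace $V$ on which $C$ is neither scalar nor nilpotent. If $C$ is real and has a nonreal eigenvalue, take the span of the real and imaginary parts of a corresponding eigenvector. Otherwise all eigenvalues lie in the field. If two of them are distinct, take the span of corresponding eigenvectors. If there is only one, it is nonzero, and we take a Jordan chain of length two.

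We shall use

$$H=\mu uw^T,\qquad u\in V,\qquad w^Tu=1,\qquad 0<\mu<\mu_0 .$$

Then $\rho(H)=\mu$ and

$$C_p=C+\mu^puw^TB. \tag{7}$$

All these matrices leave $V$ invariant, and every linear functional on $V$ extends to the whole space. It suffices, then, to obtain $\kappa>1$ on $V$, and we may assume that the matrices have order two.

*Case 1: $C$ is nonsingular.* Choose $u\ne0$ which is not an eigenvector. Then $u$ and $C^{-1}u$ are independent. For any $s>0$ we can choose $w$ with $w^Tu=1$ and $w^TC^{-1}u=1+s$. From (7),

$$\det C_p=(\det C)(1+\mu^pw^TBC^{-1}u)=(\det C)(1+s\mu^p).$$

Since $\|\Phi_n\|^2\ge|\det\Phi_n|$, we obtain

$$\kappa^2\ge|\det C|\,(1+s\mu^q)^{\delta}.$$

For any fixed $\mu$ this exceeds one when $s$ is large.

*Case 2: $C$ is singular.* In a suitable basis $C=\operatorname{diag}(\lambda,0)$ with $0<|\lambda|<1$. Take

$$u=(1,1)^T,\qquad w=(s,1-s)^T,\qquad s=\mu^{-q-1/2}.$$

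With $Z=u\,(1-\lambda,\,-1)$ and $Z_0=u\,(0,1)$, equation (7) reads $C_p=C+s\mu^pZ+\mu^pZ_0$. As $\mu\to0$ we therefore have, uniformly in $p$,

$$C_p=C+O(\mu^{1/2})\quad(p>q),\qquad C_p=s\mu^p\{Z+O(\mu^{1/2})\}\quad(p\le q). \tag{8}$$

In the second formula $s\mu^p\ge\mu^{-1/2}$.

Put $\epsilon=\frac12\min\{|\lambda|,|1-\lambda|\}$. Let $K$ be the compact set of vectors $x=(1,\eta)^T$ with $|\eta|\le\epsilon$ or $|\eta-1|\le\epsilon$. For $x\in K$,

$$Cx=\lambda(1,0)^T,\qquad Zx=(1-\lambda-\eta)(1,1)^T,$$

and both scalar factors have modulus at least $\epsilon$. Consequently, every matrix sufficiently near $C$ or $Z$ maps each $x\in K$ to a vector $\sigma x'$ with $x'\in K$ and $|\sigma|\ge\epsilon/2$.

For all small $\mu$, (8) allows us to apply this at every step, starting from $u\in K$. The first component of $\Phi_nu$ then has modulus at least $(\epsilon/2)^n\mu^{-n_q/2}$, where $n_q=\#\{k<n:p_k=q\}$. Hence $\kappa\ge(\epsilon/2)\mu^{-\delta/2}$, which exceeds one when $\mu$ is small. ∎

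Inequality (6) uses only $\rho(C)<1$ and $T_p\to0$. Taking $r<1$ in it, we can replace the finite exceptional set in Nichols' theorem by one of positive density.

COROLLARY 1.1. *If $\rho(C)<1$ and $T_p\to0$, there are $P$ and $\delta_0>0$ such that (2) converges for every schedule with $\delta(P)<\delta_0$.*

Scalar $C$ must be excluded from Theorem 1. If $C=\lambda I$ with $0\le\lambda<1$, every schedule converges with every convergent stationary inner process, as is seen in a norm with $\|H\|<1$. The scalar case is degenerate, since $M$ is then a multiple of $A$. For the remaining case, that of nilpotent $C$, a weaker condition takes the place of (i).

THEOREM 2. *Suppose that $C^m=0$ and $C^{m-1}\ne0$, where $m\ge2$. Put*

$$s_n=\sum_{k=0}^{n-m}\min\{p_k,\dots,p_{k+m-1}\}.$$

*Process (2) converges for every convergent stationary inner process if and only if $s_n/n\to\infty$. In that case $\kappa=0$ for all such processes. Otherwise, for each $\mu\in(0,1)$, there is an $H$ of rank one, real if $C$ is real, with $\rho(H)=\mu$ and $\kappa>1$.*

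*Proof.* Call a set of $m$ consecutive indices in $\{0,\dots,n-1\}$ a window. If $\rho(H)<1$, then $\|H^p\|\le a\mu^p$ for some $a$ and some $\mu\in(0,1)$. Expand $\Phi_n$ into $2^n$ terms, indexed by the set $S$ of steps at which $H^{p_k}B$ is chosen instead of $C$. A term vanishes unless $S$ meets every window. Each index lies in at most $m$ windows, so such a set satisfies $s_n\le m\sum_{k\in S}p_k$. Thus

$$\|\Phi_n\|\le(\|C\|+a\|B\|)^n\mu^{s_n/m},$$

and $s_n/n\to\infty$ implies $\kappa=0$.

Conversely, suppose that $s_n\le Ln$ for infinitely many $n$. Fix $\mu\in(0,1)$ and $\Lambda>\mu^{-mL}$. Choose $u$ with $C^{m-1}u\neq0$. The vectors $BC^{j-1}u$, $1\le j\le m$, are independent and have sum $u$. We may therefore choose $w$ so that the numbers $\gamma_j=w^TBC^{j-1}u$, $1\le j\le m$, are

$$\gamma_j=(-1)^j\Lambda\quad(j\ne2),\qquad \gamma_2=1-\sum_{j\ne2}\gamma_j .$$

Then $w^Tu=1$ and $(-1)^j\gamma_j\ge\Lambda$ for $1\le j\le m$. For $j>m$ we have $\gamma_j=w^TBC^{j-1}u=0$.

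Let $H=\mu uw^T$ and $e^0=u$. By (7),

$$e^k=C^ku+\sum_{j<k}\mu^{p_j}(w^TBe^j)\,C^{k-1-j}u .$$

The numbers $Y_k=(-1)^{k+1}w^TBe^k$ thus satisfy

$$Y_k=|\gamma_{k+1}|+\sum_{j<k}|\gamma_{k-j}|\,\mu^{p_j}Y_j , \tag{9}$$

and in particular they are nonnegative.

Let $n\ge m$. In each window select an index at which $p_k$ is least, and let $k_1<\dots<k_l$ be the distinct indices selected. Then $\sum_i p_{k_i}\le s_n$. Consecutive members of the list $-1,k_1,\dots,k_l,n$ differ by at most $m$, so $l+1\ge n/m$. Keeping one term of (9) at each of $k_1,\dots,k_l,n$, we find

$$Y_n\ge\Lambda^{l+1}\mu^{\sum_i p_{k_i}}\ge\Lambda^{n/m}\mu^{s_n}.$$

Hence $\kappa\ge\Lambda^{1/m}\mu^L>1$. ∎

We turn to the situation in which bounds $\|T_p\|\le t_p$ are known. For the rest of this section $C$ is any matrix with $\rho(C)<1$, and the $T_p$ may be complex. By the Lemma, the worst convergence factor of a constant schedule $p_k=p$ is $R(t_p)$. A varying schedule might be expected to do better by preventing the errors of successive steps from reinforcing one another. The next theorem limits any such gain.

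The use of subharmonicity to bound matrix products from below goes back to Herman [6]. For nonnegative matrices there is a related convexity theorem of Kingman [10].

THEOREM 3. *Let $t_p>0$ for all $p$. Given $p_0,\dots,p_{n-1}$, put $\tau=(\prod_{k<n}t_{p_k})^{1/n}$. There are complex matrices $T_p$ with $\|T_p\|=t_p$ for which*

$$\rho(\Phi_n)\ge R(\tau)^n. \tag{10}$$

*If $t_p=a\mu^p$, one may take $T_p=ah^pU_0$, with $|h|=\mu$ and $U_0$ unitary.*

*Proof.* Let $r=R(\tau)$. By the Lemma there is a unitary $U$ such that $D=C+E$, where $E=\tau UB$, has an eigenvalue $z$ with $|z|=r$. Put $x_k=\log(t_{p_k}/\tau)$, so that $\sum x_k=0$, and define

$$\Psi(\xi)=(C+e^{\xi x_{n-1}}E)\cdots(C+e^{\xi x_0}E).$$

This is the product $\Phi_n$ for the operators $T_p=\tau(t_p/\tau)^\xi U$. The function $\Psi$ is entire, and it is bounded in the strip $0\le\operatorname{Re}\xi\le1$.

On $\operatorname{Re}\xi=0$ all these operators have norm $\tau=1/\Gamma(r)$. Applying (5) to the powers of $\Psi(\xi)$ gives $\rho(\Psi(\xi))\le r^n$ there.

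On $\operatorname{Re}\xi=1$ they have the form $\zeta_pt_pU$ with $|\zeta_p|=1$. Let $Q$ be the maximum of $\rho(\Phi_n)$ over all operators of this form. It is attained, since only finitely many $\zeta_p$ enter. If $t_p=a\mu^p$ and $\xi=1+i\eta$, the operators are $ah^pU_0$ with $h=\mu^{1+i\eta}$ and $U_0=(a/\tau)^{i\eta}U$. In this case let $Q$ instead be the maximum over the compact set of all $|h|=\mu$ and all unitary $U_0$. In either case we must show that $Q\ge r^n$.

Suppose that $Q\le r^ne^{-\gamma}$ for some $\gamma>0$. By Vesentini's theorem [14], the logarithm of the spectral radius of an analytic matrix function is subharmonic. The three lines theorem for subharmonic functions bounded above then gives

$$\rho(\Psi(s))\le r^ne^{-\gamma s},\qquad 0\le s\le1. \tag{11}$$

We now estimate $\rho(\Psi(s))$ from below. Let $l$ be the algebraic multiplicity of $z^n$ as an eigenvalue of $\Psi(0)=D^n$, and let $\Pi$ be its spectral projection. For small $\xi$, let $\psi(\xi)$ be the arithmetic mean of the $l$ eigenvalues of $\Psi(\xi)$ near $z^n$. Whether or not $z^n$ is semisimple, $\psi$ is analytic near $0$ and $\psi'(0)=l^{-1}\operatorname{tr}(\Pi\Psi'(0))$ (Kato [9, Chap. II, §2.2]). Since $\Pi$ commutes with $D$,

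$$\operatorname{tr}(\Pi\Psi'(0))=\sum_{k<n}x_k\operatorname{tr}(\Pi D^{n-1-k}ED^k)=\operatorname{tr}(\Pi D^{n-1}E)\sum_{k<n}x_k=0 .$$

Therefore $\rho(\Psi(s))\ge|\psi(s)|=r^n+O(s^2)$. This contradicts (11) for small $s>0$. ∎

Fix $a>0$ and $0<\mu<1$, and let $\mathcal T$ be the class of all complex inner processes with

$$\|T_p\|\le a\mu^p\qquad(p\ge1). \tag{12}$$

For a given schedule let $\kappa^*$ be the supremum of $\kappa$ over $\mathcal T$, and put

$$\bar p_n=\frac1n\sum_{k<n}p_k,\qquad \bar p=\liminf_{n\to\infty}\bar p_n,\qquad \Delta(q)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\max\{q-p_k,0\}.$$

THEOREM 4. *For every schedule and every real $q$,*

$$R(a\mu^{\bar p})\le\kappa^*\le R(a\mu^q)\,\mu^{-\Delta(q)}, \tag{13}$$

*where $\mu^\infty=0$. If $p_k=q$ for all $k$, the two bounds coincide.*

*Proof.* With $r=R(a\mu^q)$ we have $\Gamma(r)\|T_p\|\le\mu^{p-q}$, and (5) gives the upper bound. If $\bar p=\infty$, the choice $T_p=0$ gives the lower bound.

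Let $\bar p<\infty$. The process supplied by Theorem 3 depends on $n$, and we remove this dependence by Hartogs' lemma [11, §2.6]. That lemma concerns subharmonic functions $\varphi_n$ which are uniformly bounded above on an open set. It states that if $\limsup\varphi_n\le\beta$ at every point, then $\limsup\max_K\varphi_n\le\beta$ for each compact subset $K$.

On the open set $|h|<\mu$, $\|X\|<a$, let $\varphi_n(h,X)=n^{-1}\log\|\Phi_n\|$, where $\Phi_n$ is formed with $T_p=h^pX$. These processes belong to $\mathcal T$. The matrix $\Phi_n$ is a polynomial in $h$ and the entries of $X$, and by Theorem 3 it is not identically zero. So $\varphi_n$ is plurisubharmonic, and hence subharmonic. Also $\varphi_n\le\log(\|C\|+a\|B\|)$.

Take $0<\mu'<\mu$, $0<a'<a$ and $K=\{|h|\le\mu',\ \|X\|\le a'\}$. By Theorem 3,

$$\max_K\varphi_n\ge\log R\big(a'(\mu')^{\bar p_n}\big).$$

Hartogs' lemma, applied with any $\beta>\log\kappa^*$, yields $\kappa^*\ge R(a'(\mu')^{\bar p})$. Now let $a'\to a$ and $\mu'\to\mu$. ∎

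COROLLARY 4.1. *Let*

$$p^*=\frac{\log(a\Gamma(1))}{\log(1/\mu)}, \tag{14}$$

*and let $P$ be the least positive integer greater than $p^*$. Then $R(a\mu^P)<1$, and the following hold.*

(i) *If $\mu^{(P-1)\delta(P)}>R(a\mu^P)$, and in particular if $\delta(P)=0$, then (2) converges for every inner process in $\mathcal T$.*

(ii) *If $\bar p<p^*$, then $\kappa>1$ for some inner process in $\mathcal T$.*

*Proof.* By (4), $R(a\mu^{p^*})=1$, and $R$ is strictly increasing. Apply (13) with $q=P$, noting that $\Delta(P)\le(P-1)\delta(P)$. ∎

Thus the constant schedule $p_k=P$ converges throughout $\mathcal T$, while no schedule with $\bar p<P-1$ does so. If $\|C\|<1$, then $\Gamma(1)\le\|I-C\|/(1-\|C\|)$. Hence $P$ never exceeds the value obtained from the bound (12) by the criterion of [13, (12)] in the same norm.

The class $\mathcal T$ contains nonstationary inner processes, as does the class in Nichols' theorem. They are needed for (10). To see this, take $C=-\alpha$ of order one, with $0<\alpha<1$, and let $t_p=\mu^p$, $(p_0,p_1)=(1,2)$. Then $R(\tau)^2\to(1+2\alpha)^2$ as $\mu\to1$. For $T_p=h^p$, the maximum of $|\Phi_2|$ over $|h|\le1$ is strictly smaller than this limit, since equality would require $h=h^2=-1$.

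**4. Examples and applications.** The matrices $H$ in the proof of Theorem 1 may have large norm, because $C$ was fixed in advance. We first show that condition (i) is also forced by standard methods on positive definite systems, if the system may depend on the schedule. Let

$$A=\begin{bmatrix}A_1&\alpha A_1\\ \alpha A_1&A_1\end{bmatrix},\qquad A_1=\begin{bmatrix}1&-\nu\\-\nu&1\end{bmatrix},\qquad 0<\alpha<1,\quad 0\le\nu<1. \tag{15}$$

This matrix is real, symmetric and positive definite. We use block Jacobi for the outer iteration, and point SOR with parameter $\omega\in(1,2)$ for the two inner systems.

Suppose that (i) fails. By a diagonal argument there is a subsequence $n_j$ along which the frequency of each integer $p$ among $p_0,\dots,p_{n_j-1}$ has a limit $\phi_p$, these limits not all being zero. Let $q$ be least with $\phi_q>0$, and let $h=\epsilon e^{i\pi/q}$. For small $\epsilon\in(0,\frac14)$,

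$$\sum_p\phi_p\log|1-2h^p|=2\phi_q\epsilon^q+O(\epsilon^{q+1})>0 .$$

Fix such an $\epsilon$. By continuity we can choose $\alpha\in(\frac12,1)$ so that

$$\chi=\log\alpha+\sum_p\phi_p\log|1-(1+\alpha^{-1})h^p|>0 .$$

Take $\omega=1+\epsilon$ and $\nu=2\sqrt\epsilon\,\cos(\pi/(2q))/(1+\epsilon)$. The eigenvalues of the SOR matrix for $A_1$ solve $(\lambda+\omega-1)^2=\lambda\omega^2\nu^2$. They are $h$ and $\bar h$, so the inner iteration converges.

If $y$ is an eigenvector for $h$, then $(y,y)$ is an eigenvector of every $C_p$, with eigenvalue $-\alpha\{1-(1+\alpha^{-1})h^p\}$. The expression in braces is nonzero and tends to one as $p\to\infty$. We may therefore pass to the limit along $n_j$, obtaining $\kappa\ge e^{\chi}>1$. With (6), this shows that a schedule converges for all the systems (15) and all $\omega\in(1,2)$ if and only if $p_k\to\infty$ in density.

Our second example shows that $\Gamma(1)$ can be estimated without a Jordan form. Let $A$ be Hermitian positive definite with two diagonal blocks $A_1,A_2$. Let the outer iteration be block SOR with $0<\omega<2$, as in [13, (56)]. We use the energy norm of $\operatorname{diag}(A_1,A_2)$. After scaling, this norm is Euclidean and

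$$A=I+L+L^*,\qquad M=\omega^{-1}I+L,$$

where the only nonzero block of $L$ is $L_{21}$, and $\|L_{21}\|<1$.

For $|z|=1$, $z\ne1$, we have

$$G(z)=I-\{M+(z-1)^{-1}A\}^{-1}M .$$

Since $\operatorname{Re}(z-1)^{-1}=-\frac12$, the matrix in braces has Hermitian part $(\omega^{-1}-\frac12)I$. Its inverse has norm at most $2\omega/(2-\omega)$, and so $\Gamma(1)\le(4+\omega)/(2-\omega)$.

Suppose that the inner iteration matrices $H_i$ have norm at most $\mu<1$ in the energy norms of the $A_i$. By [13, (57)],

$$T_p=\begin{bmatrix}H_1^p&0\\-\omega(I-H_2^p)L_{21}H_1^p&H_2^p\end{bmatrix},$$

so (12) holds with $a=1+2\omega$. Corollary 4.1 gives convergence whenever

$$\mu^{p_k}<\frac{2-\omega}{(4+\omega)(1+2\omega)}$$

outside a set of steps of density zero. This sufficient condition involves neither the order of $A$ nor $\rho(C)$.

**5. Estimates of work.** Let an inner step cost one unit, and let each outer step cost a further $c\ge0$ units. The measure used in [13] corresponds to $c=0$. For $0<\varepsilon<1$, let $W(\varepsilon)$ be the least value of $\sum_{k<n}(c+p_k)$ over all finite schedules, of any length, such that $\|\Phi_n\|\le\varepsilon$ for every process in $\mathcal T$. For real $p$ with $p\ge1$ and $p>p^*$, put

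$$J(p)=\frac{c+p}{-\log R(a\mu^p)} .$$

THEOREM 5. *Let $0<\rho(C)<1$. Then $J$ attains its minimum at some point $\hat p$, and*

$$W(\varepsilon)\ge J(\hat p)\log(1/\varepsilon)\qquad(0<\varepsilon<1). \tag{16}$$

*The constant schedule $p_k=\lceil\hat p\rceil$ guarantees $\|\Phi_n\|\le\varepsilon$ throughout $\mathcal T$ at a cost of at most*

$$\Big(1+\frac1{c+\hat p}\Big)J(\hat p)\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0). \tag{17}$$

*Proof.* The function $J$ is continuous. It tends to infinity as $p\to\infty$, because $R\ge\rho(C)>0$. If $p^*\ge1$, it also tends to infinity as $p\downarrow p^*$. So the minimum exists.

Suppose that a schedule of length $n$ guarantees $\|\Phi_n\|\le\varepsilon$. By Theorem 3, $R(a\mu^{\bar p_n})^n\le\varepsilon$. Hence $\bar p_n>p^*$, and the cost is

$$n(c+\bar p_n)\ge J(\bar p_n)\log(1/\varepsilon).$$

This proves (16).

For the constant schedule $p=\lceil\hat p\rceil$, inequality (5) gives $\|\Phi_n\|=O(R(a\mu^p)^n)$, uniformly over $\mathcal T$. The cost is therefore at most $J(p)\log(1/\varepsilon)+O(1)$. Since $R$ is increasing, $J(p)\le J(\hat p)(c+p)/(c+\hat p)$, and (17) follows. ∎

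Theorem 5 compares guarantees over the class $\mathcal T$. For one particular inner process a varying schedule may do better, and rules which choose $p_k$ from computed residuals have not been considered. There are also schedules to which neither part of Corollary 4.1 applies, namely those with mean at least $p^*$ and many short steps. An exact formula for $\kappa^*$ for these schedules remains to be found.
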